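# A Quasi-Newton Method of Optimal Order for Normal Maps with Polyhedral Sets under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $H(x):=F(\Pi_C(x))+x-\Pi_C(x)=0$, where $C$ is polyhedral and $F'$ is locally Lipschitz. Han and Sun proved local Q-superlinear convergence of a Broyden method under a nonsingularity assumption. We give a safeguarded quasi-Newton method which uses only values of $F$ and needs only a local error bound. Started near a solution where the bound holds, it either terminates or converges Q-superlinearly to a solution, which may be nonisolated and degenerate. The R-order is at least the positive root $t_r$ of $t^{r+1}=t^r+1$, where $r$ is the rank of a reduced Jacobian at the limit. For solvable pseudomonotone problems, a version of the method converges from every starting point, with the same rate if the error bound holds at the limit. Apart from finitely many safeguard steps and finite-difference restarts, an iteration needs one value of $F$, one projection, and one linear least-squares problem. In this smoothness class, no deterministic method based on values of $F$ has a worst-case order per evaluation greater than $t_r$.

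**Key Words.** Normal maps, quasi-Newton methods, error bounds, nonisolated solutions, Q-superlinear convergence, optimal R-order.

## 1. Introduction

Let $F:\Re^n\to\Re^n$ be continuously differentiable, and let $C=\{z\mid Az\le a,\ Bz=b\}$ be nonempty, where $A$ has $m$ rows and $B$ has full row rank. With $\Pi_C$ the Euclidean projector onto $C$, we consider the normal map equation (Ref. 1)

$$H(x):=F(\Pi_C(x))+x-\Pi_C(x)=0,\tag{1}$$

and denote its solution set by $S$. The maps $x\mapsto\Pi_C(x)$ and $z\mapsto z-F(z)$ are inverse bijections between $S$ and the solution set of the variational inequality

$$z\in C,\qquad (y-z)^TF(z)\ge0,\quad\forall y\in C.\tag{2}$$

The quasi-Newton method of Han and Sun (Ref. 2) takes its step from the linear system

$$(D_kP_k+I-P_k)s+H(x^k)=0.\tag{3}$$

Here, $P_k$ is the derivative of an affine piece of $\Pi_C$ active at $x^k$, and $D_k$ is obtained by Broyden's update in the form proposed by Josephy (Ref. 3). Their main result (Ref. 2, Theorem 4.1) concerns a solution $x^*$ such that $F'$ is Lipschitz near $z^*=\Pi_C(x^*)$ and $F'(z^*)P+I-P$ is nonsingular for every piece $P$ active at $x^*$. It gives Q-superlinear convergence when $(x^0,D_0)$ is close to $(x^*,F'(z^*))$. The hypothesis forces $x^*$ to be isolated, and the conclusion gives no order greater than one.

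In this paper, we weaken the hypothesis and strengthen the conclusion. We say that the *error bound* holds at $x^*\in S$ if, for some $\kappa>0$,

$$\operatorname{dist}(x,S)\le\kappa\|H(x)\|,\qquad\text{for all }x\text{ near }x^*.\tag{4}$$

For an integer $r\ge1$, let $t_r$ be the positive root of

$$t^{r+1}=t^r+1.\tag{5}$$

These roots decrease with $r$. We have $t_1\approx1.618$, $t_2\approx1.466$, and $t_r>2^{1/(r+1)}$.

Superlinear convergence of quasi-Newton methods at isolated solutions has been studied in wider settings, for instance by Bonnans (Ref. 4) and by Mannel and Rund (Ref. 5). Sharper rates are known for smooth equations with a nonsingular Jacobian. Lin, Ye, and Zhang (Ref. 6) gave local bounds of the form $(c/\sqrt k)^k$ for Broyden's method. Jiang and Mokhtari (Ref. 7) obtained global bounds of this form for a method for strongly monotone equations. Gay (Ref. 8) proved $2n$-step quadratic convergence of Broyden's method, hence R-order at least $2^{1/(2n)}$. Mannel (Ref. 9) reduced the number of steps when some components are affine and the initial matrix is chosen accordingly. The order $t_n$ is attained by the sequential secant method under a general position assumption (Ref. 10, Section 11.3; see Ref. 11 for a stabilized method). It is also attained by an adjoint Broyden method, which uses derivatives (Ref. 12).

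For nonisolated solutions, Newton-type methods that use Jacobians converge fast under error bounds; see Fischer (Ref. 13) and Facchinei, Fischer, and Herrich (Ref. 14). Two works are especially close to ours. Dan, Yamashita, and Fukushima (Ref. 15) combined a globally convergent method with active set identification to solve monotone complementarity problems superlinearly without uniqueness or nondegeneracy; their method uses Jacobians. Martínez and Fernández (Ref. 16) proved local superlinear convergence of a secant version of the LP-Newton method for constrained equations with possibly nonisolated solutions. We know of no published result that gives an order greater than one, with one function value per iteration, under (4) alone.

When $F'$ is locally Lipschitz, the method of this paper has the following characteristics:

(i) near any solution at which (4) holds, it terminates or converges Q-superlinearly in the variable $x$, without nonsingularity, isolatedness, strict complementarity, or linear independence assumptions;

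(ii) its R-order is at least $t_r$, where $r$ is the rank of a reduced Jacobian at the limit, defined in (9); this rank can be much smaller than $n$ and need not be known;

(iii) for solvable pseudomonotone problems, a suitable safeguard makes it converge from every starting point, with the same rate if (4) holds at the limit;

(iv) in the settings where this rate holds, all but finitely many iterations use one value of $F$, one projection, and one linear least-squares problem, whose QR-factorization is updated in $O(n^2)$ operations;

(v) the order $t_r$ is optimal in the worst case among deterministic methods that use values of $F$.

The method is a modification of (3), since (3) itself can be singular under (4). It is restarted with a finite-difference matrix after each safeguard step. We prove that the number of restarts is finite, but do not bound it. If the solution is not isolated and $F$ is not pseudomonotone, our safeguard solves a subproblem that may be nonconvex. In particular, under the hypothesis of Ref. 2, a linear least-squares safeguard suffices.

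Section 2 collects facts on the projector and on a weighted secant update. Section 3 describes the method and establishes its rate. The main local and global theorems are in Section 4, and the lower bound is in Section 5. Section 6 counts the work per iteration.

## 2. Basic Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The letter $c$ denotes positive constants whose value may change from line to line.

Let $x\in\Re^n$, $z=\Pi_C(x)$, and $\mathcal I(x)=\{i\mid A_iz=a_i\}$. A *multiplier* at $x$ is a vector $\lambda$ such that, for some $\mu$,

$$x-z=A^T\lambda+B^T\mu,\qquad\lambda\ge0,\qquad\operatorname{supp}(\lambda)\subseteq\mathcal I(x).\tag{6}$$

It is *basic* if the rows $A_i$, $i\in\operatorname{supp}(\lambda)$, together with the rows of $B$, are linearly independent. A basic multiplier always exists. For index sets $J\subseteq\mathcal I$, put

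$$L(\mathcal I)=\{y\mid A_{\mathcal I}y=a_{\mathcal I},\ By=b\},\qquad \mathcal K(\mathcal I,J)=\{v\mid A_{\mathcal I}v\le0,\ A_Jv=0,\ Bv=0\}.$$

By (6), for every multiplier $\lambda$, the critical cone at $x$ is

$$\mathcal K(x):=\{v\mid A_{\mathcal I(x)}v\le0,\ Bv=0,\ v^T(x-z)=0\}=\mathcal K(\mathcal I(x),\operatorname{supp}(\lambda)).\tag{7}$$

We use the standard formula (Ref. 17, Theorem 4.1.1)

$$\Pi_C(x+s)=z+\Pi_{\mathcal K(x)}(s),\qquad\text{for all sufficiently small }s.\tag{8}$$

Let $P(x)$ be the orthogonal projector onto $\{v\mid A_{\mathcal I(x)}v=0,\ Bv=0\}$, and let $Q(x)$ be the orthogonal projector onto the linear hull of $\mathcal K(x)$. Define

$$r(x)=\operatorname{rank}\,[Q(x)F'(z)P(x)].\tag{9}$$

This number exceeds neither the rank of $F'(z)$ nor the dimension of the smallest face of $C$ containing $z$. For $C=\Re^n_+$, it is the rank of the submatrix of $F'(z)$ with rows $\{i\mid x_i\ge0\}$ and columns $\{j\mid x_j>0\}$.

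**Example 2.1.** Let $C=\Re\times\Re_+$ and $F(z)=(z_1z_2,\ z_2+z_1^2)$. Then

$$H(x)=(x_1\max\{x_2,0\},\ x_2+x_1^2).$$

The set $S$ is the parabola $x_2=-x_1^2$, and (4) holds with $\kappa=1$. The solution $0$ is nonisolated and violates strict complementarity. The smooth piece $F$ of $H$ has no error bound there, since its only zero is $0$ and $F(t,-t^2)=(-t^3,0)$. With $D_0=F'(0)$, the matrix in (3) is singular for every $x^0$.

To estimate the critical cone, we use thresholds in the manner of Facchinei, Fischer, and Kanzow (Ref. 18). For $\tau>0$ and any basic multiplier $\lambda$ at $x$, let

$$\mathcal I_\tau(x)=\{i\mid a_i-A_iz\le\tau\},\qquad \mathcal K_\tau(x)=\mathcal K(\mathcal I_\tau(x),\{i\mid\lambda_i>\tau\}).$$

**Lemma 2.1.** Let $\bar x\in S$ and $\bar z=\Pi_C(\bar x)$. There is $\epsilon>0$ with the following properties.

(i) If $0<\tau\le\epsilon$ and $\|x-\bar x\|\le\epsilon\tau$, then $\mathcal I_\tau(x)=\mathcal I(\bar x)$ and $\mathcal K_\tau(x)=\mathcal K(\bar x)$.

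(ii) Let $Q=Q(\bar x)$ and $X(z)=z-(I-Q)F(z)$. Then $QF(\bar z)=0$ and $X(\bar z)=\bar x$. If $z\in L(\mathcal I(\bar x))$ and $\|z-\bar z\|\le\epsilon$, then $\Pi_C(X(z))=z$ and $H(X(z))=QF(z)$.

**Proof.** (i) Let $z=\Pi_C(x)$. For $i\in\mathcal I(\bar x)$, we have $a_i-A_iz\le\|A_i\|\epsilon\tau$. The other slacks are bounded away from zero near $\bar x$. This gives the first equality for small $\epsilon$.

Let $\lambda$ be a basic multiplier at $x$, with support $K$. Then $K\subseteq\mathcal I_\tau(x)=\mathcal I(\bar x)$, and $x-z$ lies in the closed cone $\{A_K^T\lambda_K'+B^T\mu\mid\lambda'_K\ge0\}$. There are finitely many such cones. For small $\epsilon$, any of them containing $x-z$ therefore contains $\bar x-\bar z$. So there is a multiplier $\bar\lambda$ at $\bar x$ supported in $K$.

By linear independence, $\bar\lambda$ is determined by $K$, and $\|\lambda-\bar\lambda\|\le c\epsilon\tau$, with $c$ depending only on $A$ and $B$. The positive entries of the finitely many possible $\bar\lambda$ are bounded away from zero. Hence $\{i\mid\lambda_i>\tau\}=\operatorname{supp}(\bar\lambda)$ for small $\epsilon$, and (7) applies.

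(ii) The vector $F(\bar z)=\bar z-\bar x$ is orthogonal to $\mathcal K(\bar x)$, which gives the first two equalities. In

$$X(z)-\bar x=(z-\bar z)-(I-Q)[F(z)-F(\bar z)],$$

the first term belongs to $\mathcal K(\bar x)$ and the second is orthogonal to it. Thus (8) gives $\Pi_C(X(z))=z$, and the formula for $H$ follows from (1). □

Next, given matrices $D$ and $\Sigma$, vectors $\delta\ne0$ and $y$, and a weight $w>0$, consider the update

$$D_+=D+\frac{(y-D\delta)(\Sigma\delta)^T}{\delta^T\Sigma\delta},\qquad \Sigma_+=\Sigma-\frac{w\,\Sigma\delta\delta^T\Sigma}{\delta^T\delta+w\,\delta^T\Sigma\delta}.\tag{10}$$

For $\Sigma=I$, the first formula is Broyden's. The use of a covariance-like matrix in secant updating goes back to Thomas (Ref. 19). Part (ii) below is a weighted form of the usual Frobenius norm estimate for Broyden's update.

**Lemma 2.2.** Let $\Sigma$ be symmetric with $0\prec\Sigma\preceq I$, and let $\bar D\in\Re^{n\times n}$. Put

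$$M=\Sigma^{-1},\quad u=\frac{\delta}{\|\delta\|},\quad q=u^T\Sigma u,\quad\xi=\frac{y-\bar D\delta}{\|\delta\|},\quad\alpha=\frac{\|y-D\delta\|}{\sqrt q\,\|\delta\|},$$

and $\Psi=\operatorname{tr}[(D-\bar D)M(D-\bar D)^T]$. Define $M_+$ and $\Psi_+$ likewise from $D_+$ and $\Sigma_+$. Then:

(i) $D_+\delta=y$, $\ \|D_+-D\|\le\alpha$, $\ M_+=M+wuu^T$, and $\det M_+=(1+wq)\det M$;

(ii) $\Psi_++\alpha^2/2\le\Psi+(2\|M\|+w)\|\xi\|^2$.

**Proof.** Part (i) follows from (10), the inequality $\|\Sigma u\|^2\le q$, and the rank-one formulas for inverses and determinants.

For (ii), let $E=D-\bar D$ and $E_+=D_+-\bar D$. Then $E_+=E+(\xi-Eu)(\Sigma u)^T/q$ and $E_+u=\xi$. Therefore,

$$\begin{aligned}\Psi_+&=\Psi+\frac{2(Eu)^T(\xi-Eu)+\|\xi-Eu\|^2}{q}+w\|\xi\|^2\\&=\Psi+\frac{\|\xi\|^2-\|Eu\|^2}{q}+w\|\xi\|^2.\end{aligned}$$

Now use $\alpha^2/2\le(\|\xi\|^2+\|Eu\|^2)/q$ and $1/q\le\|M\|$. □

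**Lemma 2.3.** Let $r\ge1$. Suppose that $\ell_k>k/2$ for $k\ge k_0$, and that

$$\ell_{k+1}\ge\sum_{j=k_0}^{k-r}\ell_j-ck,\qquad\text{for all large }k.$$

Then there is $\beta>0$ such that $\ell_k\ge\beta t_r^k$ for all $k\ge k_0$.

**Proof.** Let $t=t_r$. Since $t^r(t-1)=1$, we have $\sum_{j=k_0}^{k-r}t^j=t^{k+1}-t^{k_0+r}$. Choose $k_1\ge k_0+r$ so that, for $k\ge k_1$, the assumed inequality holds and

$$\sum_{j=k_0}^{k-r}j/2\ge(k+1)/2+ck+t^{k_0+r}.$$

Choose $\beta\in(0,1]$ with $\ell_k\ge\beta t^k+k/2$ for $k_0\le k\le k_1$. By induction, this inequality holds for all $k\ge k_0$. □

## 3. Quasi-Newton Method

For an iterate $x^k$, write $z^k=\Pi_C(x^k)$ and $h_k=\|H(x^k)\|$. The method stops as soon as $h_k=0$. Otherwise, put

$$\tau_k=\sqrt{h_k},\qquad\theta_k=1/(4k+4),\qquad w_k=(2^kh_k)^{-2}.$$

Let $G_k$ denote the forward-difference matrix with columns $[F(z^k+h_k\mathbf e_i)-F(z^k)]/h_k$, where $\mathbf e_i$ are the coordinate vectors. It is computed only when a step calls for it.

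**Step 0.** Choose $x^0\in\Re^n$ and set $k=0$.

**Step 1 (Restart).** Set

$$l=k,\quad\Gamma=l+1,\quad D_l=G_l,\quad\Sigma_l=I,\quad\mathcal I=\mathcal I_{\tau_l}(x^l),\quad L=L(\mathcal I).$$

Let $P$ and $Q$ be the orthogonal projectors onto $\{v\mid A_{\mathcal I}v=0,\ Bv=0\}$ and onto the linear hull of $\mathcal K_{\tau_l}(x^l)$, respectively. Let $U$ be the span of the right singular vectors of $QD_lP$ whose singular values are at least $2/\Gamma$.

**Step 2 (Trial point).** Go to Step 4 unless

$$L\ne\emptyset,\qquad\mathcal I_{\tau_k}(x^k)=\mathcal I,\qquad\|D_k-D_l\|_F\le1/\Gamma.\tag{11}$$

With $\psi_k(z)=Q[F(z^k)+D_k(z-z^k)]$, compute

$$\hat z=\operatorname{argmin}\{\|\psi_k(z)\|\mid z\in\Pi_L(z^k)+U\},\qquad\hat x=\hat z-(I-Q)F(\hat z).\tag{12}$$

Go to Step 4 unless

$$\Pi_C(\hat x)=\hat z,\qquad\|QF(\hat z)\|\le h_k/4,\qquad\|\hat x-x^k\|\le\Gamma h_k.\tag{13}$$

**Step 3 (Update).** Set $x^{k+1}=\hat x$, $\delta^k=z^{k+1}-z^k$, and $y^k=F(z^{k+1})-F(z^k)$. Obtain $(D_{k+1},\Sigma_{k+1})$ from $(D_k,\Sigma_k)$ by (10), with data $\delta^k,y^k,w_k$; if $\delta^k=0$, leave both matrices unchanged. Increase $k$ by one and go to Step 2.

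**Step 4 (Safeguard).** Find $x^{k+1}$ with

$$h_{k+1}\le\theta_kh_k.\tag{14}$$

Increase $k$ by one and go to Step 1.

Three realizations of Step 4 are given in Section 4. The iterations that share one value of $l$ form a *cycle*.

The subspace $U$ lies in the range of $P$. Whenever (11) holds, the definition of $U$ gives

$$\|QD_kv\|\ge\|v\|/\Gamma,\qquad v\in U,\tag{15a}$$

$$\|QD_kv\|\le3\|v\|/\Gamma,\qquad v\in U^\perp\cap\operatorname{range}(P).\tag{15b}$$

In particular, $\hat z$ is unique. After Step 3, we have $H(x^{k+1})=QF(z^{k+1})$. Thus, in every iteration that does not end at a solution,

$$h_{k+1}\le h_k/4,\qquad w_{k+1}\ge4w_k.\tag{16}$$

**Remark 3.1.** If $k>l$, $Q=P$, and $U=\operatorname{range}(P)$, then $\hat z-z^k=Ps$, where $s$ solves (3) with $P_k=P$. Finite-difference restarts are a familiar device in implementations of Broyden's method. Truncated singular value decompositions of the exact Jacobian have been used for nonisolated zeros of smooth maps; see Zeng (Ref. 20).

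For the rest of this section, suppose that the method generates an infinite sequence and that, for some $c_0$,

$$\|x^{k+1}-x^k\|\le c_0h_k,\qquad\text{whenever Step 4 is used}.\tag{17}$$

Then every step has length at most $(k+1+c_0)h_k$. By (16), $\{x^k\}$ converges to some $\bar x\in S$, and

$$e_k:=\|x^k-\bar x\|\le c(k+1)h_k.\tag{18}$$

Suppose also that $F'$ is Lipschitz near $\bar z=\Pi_C(\bar x)$. Since $\tau_k\to0$ and $e_k/\tau_k\to0$, Lemma 2.1(i) gives

$$\mathcal I_{\tau_k}(x^k)=\mathcal I(\bar x),\qquad\mathcal K_{\tau_k}(x^k)=\mathcal K(\bar x),\qquad\text{for all large }k.\tag{19}$$

Let $M_k,\Psi_k,u^k,q_k,\xi^k,\alpha_k$ be the quantities of Lemma 2.2 at iteration $k$, with $\bar D=F'(\bar z)$. Set $\alpha_k=0$ if $\delta^k=0$. Since $M_k\succeq I$, we have $\|D_k-F'(\bar z)\|_F^2\le\Psi_k$.

**Lemma 3.1.** There is a constant $c$, independent of $k$ and $l$, such that, for every $k$ in the cycle starting at $l$,

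$$\Psi_k+\frac12\sum_{j=l}^{k-1}\alpha_j^2\le c(l+1)^24^{-l}.$$

**Proof.** By (18) and the Lipschitz continuity of $F'$,

$$\|G_j-F'(\bar z)\|_F\le c(j+1)h_j,\qquad\|\xi^j\|\le c(j+1)h_j$$

for all large $j$ at which these quantities are defined. After enlarging $c$, the bounds hold for all such $j$. The first one and (16) give $\Psi_l\le c(l+1)^24^{-l}$.

By (16), $\|M_j\|\le1+\sum_{i<j}w_i\le cw_j$. Hence Lemma 2.2(ii) yields

$$\Psi_{j+1}+\alpha_j^2/2\le\Psi_j+c(j+1)^24^{-j},\qquad l\le j<k.$$

Summing over $j$ proves the lemma. □

**Lemma 3.2.** Step 4 is used only finitely many times.

**Proof.** Suppose not. Consider a cycle that starts at a large index $l$ and enters Step 4 at iteration $k\ge l$. The constants below do not depend on the cycle, whereas $\Gamma=l+1$ can be taken arbitrarily large.

Because iteration $k$ uses the safeguard, (14), (17), and (18) give

$$e_k\le c_0h_k+c(k+2)\theta_kh_k\le c_1h_k.\tag{20}$$

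By (19), $L=L(\mathcal I(\bar x))$, $P=P(\bar x)$, and $Q=Q(\bar x)$. By Lemma 3.1, both $D_l$ and $D_k$ are within $1/(2\Gamma)$ of $F'(\bar z)$ in the Frobenius norm. So (11) holds.

Since $e_k\le c_1h_04^{-l}$, we also have $\|F'(z)-F'(\bar z)\|\le1/(2\Gamma)$ for $\|z-\bar z\|\le5e_k$. Therefore,

$$\|QF(z)-\psi_k(z)\|\le\|z-z^k\|/\Gamma,\qquad\text{if }\|z-\bar z\|\le5e_k.\tag{21}$$

As $QF(\bar z)=0$, this gives $\|\psi_k(\bar z)\|\le e_k/\Gamma$.

Let $z'$ be the projection of $\bar z$ onto $\Pi_L(z^k)+U$. Since $\bar z\in L$, the vector $z'-\bar z$ belongs to $U^\perp\cap\operatorname{range}(P)$, and

$$\|z'-\bar z\|\le\|\Pi_L(z^k)-\bar z\|\le e_k.$$

By (15b), $\|\psi_k(z')\|\le4e_k/\Gamma$. The normal equations for (12) give

$$\|\psi_k(\hat z)\|^2+\|QD_k(z'-\hat z)\|^2=\|\psi_k(z')\|^2.$$

Thus $\|\psi_k(\hat z)\|\le4e_k/\Gamma$ and, by (15a), $\|z'-\hat z\|\le4e_k$. Hence $\|\hat z-\bar z\|\le5e_k$ and $\|\hat z-z^k\|\le6e_k$. From (20) and (21),

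$$\|QF(\hat z)\|\le10c_1h_k/\Gamma\le h_k/4.$$

Finally, Lemma 2.1(ii) gives $\Pi_C(\hat x)=\hat z$. Since $X$ is Lipschitz near $\bar z$,

$$\|\hat x-x^k\|\le\|X(\hat z)-X(\bar z)\|+e_k\le ch_k\le\Gamma h_k.$$

So (13) holds as well, and Step 4 is not entered. This is a contradiction. □

The last cycle may begin before the rank is identified, so $\dim U$ may exceed $r(\bar x)$. The next proof shows that at most $r(\bar x)$ eigenvalues of $M_k$ can nevertheless become large. The use of $\det M_k$ to control the numbers $q_k$ is borrowed from the analysis of recursive least squares (Ref. 21).

**Theorem 3.1.** Suppose that the method generates an infinite sequence satisfying (17), and that $F'$ is Lipschitz near $\Pi_C(\bar x)$, where $\bar x\in S$ is its limit. Then:

(i) there are only finitely many safeguard steps and restarts;

(ii) $\{x^k\}$ converges Q-superlinearly to $\bar x$;

(iii) $r:=r(\bar x)\ge1$, and there is $\beta>0$ such that

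$$\|x^k-\bar x\|\le\exp(-\beta t_r^k),\qquad\text{for all large }k.$$

**Proof.** Part (i) is Lemma 3.2. From now on, $l,\Gamma,P,Q,U$ refer to the last cycle, and $k>l$. By (13) and (16),

$$e_k\le(4/3)\Gamma h_k.\tag{22}$$

By Lemma 3.1, $\{\Psi_k\}$ and $\{D_k\}$ are bounded and $\alpha_k\to0$. Moreover, $z^k\in L$ and $\delta^k\in U$, so $\bar z\in z^k+U$. Passing to the limit in $H(x^k)=QF(z^k)$ gives $QF(\bar z)=0$.

We first prove (ii). Put

$$g^k=F(\bar z)-F(z^k)-D_k(\bar z-z^k),\qquad\pi_k=\|y^k-D_k\delta^k\|.$$

The secant equation $D_{k+1}\delta^k=y^k$ gives

$$g^k=g^{k+1}+(D_{k+1}-D_k)(\bar z-z^k).\tag{23}$$

Since $g^k\to0$, it follows from (16), (22), and (23) that

$$\|g^k\|\le\sum_{j\ge k}\alpha_je_j=o(h_k).$$

Writing $\bar z-z^k=\delta^k+(\bar z-z^{k+1})$ in (23), we get the sharper bound

$$\|g^k\|\le\|g^{k+1}\|+\pi_k+\alpha_ke_{k+1}=\pi_k+o(h_{k+1}).$$

The point $\bar z$ is feasible in (12), and $\psi_k(\bar z)=-Qg^k$. Hence

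$$h_{k+1}\le\|\psi_k(z^{k+1})\|+\pi_k\le\|g^k\|+\pi_k\le2\pi_k+o(h_{k+1}).$$

For all large $k$, we conclude that $\delta^k\ne0$ and

$$0<h_{k+1}\le3\pi_k\le3\Gamma\alpha_k\sqrt{q_k}\,h_k.\tag{24}$$

Since $q_k\le1$, we have $h_{k+1}/h_k\to0$. The map $H$ is Lipschitz near $\bar x$, so $h_k\le ce_k$. With (22), this proves (ii).

We turn to (iii). By (11) and (19), $\mathcal I=\mathcal I(\bar x)$, so $P=P(\bar x)$. Since $Q(\bar x-\bar z)=-QF(\bar z)=0$, definition (7) gives $\mathcal K_{\tau_l}(x^l)\subseteq\mathcal K(\bar x)$. Thus $Q=QQ(\bar x)$, and

$$\operatorname{rank}[QF'(\bar z)P]\le r.\tag{25}$$

Put $\ell_k=\frac12\log w_k$. By (16), $\ell_k\ge k\log2-\log h_0$. In view of (24), we can choose $k_0>l$ such that, for $k\ge k_0$,

$$\delta^k\ne0,\qquad\ell_k>k/2,\qquad(h_{k+1}/h_k)^2\le q_k.$$

Lemma 2.2(i) and $\det M_{k_0}\ge1$ then give

$$\det M_{k+1}\ge\prod_{j=k_0}^kw_jq_j\ge(h_{k+1}/h_{k_0})^2\prod_{j=k_0}^kw_j.\tag{26}$$

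For an upper bound, write

$$M_{k+1}=M_{k_0}+Y_k,\qquad Y_k=\sum_{j=k_0}^kw_ju^j(u^j)^T.$$

Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $Y_k$, where $k\ge k_0+n$. The last $i-1$ terms of the sum form a matrix of rank at most $i-1$. So (16) gives

$$\sigma_i\le\sum_{j=k_0}^{k-i+1}w_j\le(4/3)w_{k-i+1}.\tag{27}$$

Suppose that $r<n$ and $\sigma_{r+1}>0$. Eigenvectors for $\sigma_1,\dots,\sigma_{r+1}$ span a subspace of $U$ of dimension $r+1$. By (25), it contains a unit vector $v$ with $QF'(\bar z)v=0$. We have $M_{k+1}\succeq Y_k\succeq\sigma_{r+1}vv^T$. Using (15a) at iteration $k+1$, we obtain

$$\Psi_{k+1}\ge\sigma_{r+1}\|[D_{k+1}-F'(\bar z)]v\|^2\ge\sigma_{r+1}\|QD_{k+1}v\|^2\ge\sigma_{r+1}/\Gamma^2.$$

Therefore, $\sigma_{r+1},\dots,\sigma_n$ are bounded independently of $k$. Since $\sigma_1\ge w_k\to\infty$, we must have $r\ge1$. By (27),

$$\det M_{k+1}\le\prod_{i=1}^n(\|M_{k_0}\|+\sigma_i)\le c\prod_{j=k-r+1}^kw_j.$$

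Comparison with (26) gives

$$h_{k+1}\le c\prod_{j=k_0}^{k-r}w_j^{-1/2}.$$

Since $\ell_{k+1}=-\log h_{k+1}-(k+1)\log2$, Lemma 2.3 applies. It gives $h_k\le2^{-k}\exp(-\beta t_r^k)$, and (22) completes the proof. □

## 4. Local and Global Convergence

It remains to carry out Step 4 so that (14) and (17) hold. The first safeguard below applies at any solution with an error bound, and the second is intended for isolated solutions.

**Safeguard A.** Let $x^{k+1}$ be a point nearest to $x^k$ in the closed set

$$\{x\mid\|F(z^k)+G_k(\Pi_C(x)-z^k)+x-\Pi_C(x)\|\le\theta_kh_k/2\}.\tag{28}$$

**Safeguard B.** Let $\tilde Q$ be the orthogonal projector onto the linear hull of $\mathcal K_{\tau_k}(x^k)$. Let $\tilde z$ minimize $\|\tilde Q[F(z^k)+G_k(z-z^k)]\|$ over $L(\mathcal I_{\tau_k}(x^k))$, and set $x^{k+1}=\tilde z-(I-\tilde Q)F(\tilde z)$.

**Theorem 4.1.** Suppose that (4) holds at $x^*\in S$ and that $F'$ is Lipschitz near $z^*=\Pi_C(x^*)$. Use Safeguard A; if $x^*$ is isolated in $S$, Safeguard B may be used instead. There is $\epsilon>0$ such that, for $\|x^0-x^*\|\le\epsilon$, the method is well defined. It either stops at a solution $\bar x$, or converges to a solution $\bar x$ with properties (i)–(iii) of Theorem 3.1. In both cases,

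$$\|x^0-\bar x\|\le(2+3\kappa)\|H(x^0)\|.\tag{29}$$

**Proof.** We claim that there are $\rho,c_1>0$ such that, if $\|x^k-x^*\|\le\rho$ and $0<c_1h_k\le\theta_k$, then the safeguard is well defined, satisfies (14), and gives $\|x^{k+1}-x^k\|\le2\kappa h_k$.

For $x^k$ near $x^*$, the number $h_k$ is small and $\|G_k-F'(z^k)\|=O(h_k)$. So there is $c_2$ with

$$\|F(z)-F(z^k)-G_k(z-z^k)\|\le c_2h_k^2,\qquad\text{if }\|z-z^k\|\le\kappa h_k.\tag{30}$$

For Safeguard A, take $c_1=2c_2$. By (4), some solution lies within $\kappa h_k$ of $x^k$, and by (30) it belongs to the set (28). Hence $x^{k+1}$ exists and $\|x^{k+1}-x^k\|\le\kappa h_k$. Applying (30) again gives

$$h_{k+1}\le\theta_kh_k/2+c_2h_k^2\le\theta_kh_k.$$

For Safeguard B, isolatedness and (4) give $\|x-x^*\|\le\kappa\|H(x)\|$ near $x^*$. In particular, $\|x^k-x^*\|\le\kappa\tau_k^2$. By Lemma 2.1(i), for small $\rho$, we have $\tilde Q=Q(x^*)$ and the minimization is over $L(\mathcal I(x^*))$. For $z$ in this set and near $z^*$, Lemma 2.1(ii) gives

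$$\|z-z^*\|\le\|X(z)-x^*\|\le\kappa\|\tilde QF(z)\|.$$

Letting $z\to z^*$ along rays, we get $\|\tilde QF'(z^*)v\|\ge\|v\|/\kappa$ on the range of $P(x^*)$. So $\|\tilde QG_kv\|\ge\|v\|/(2\kappa)$ there, for small $\rho$, and $\tilde z$ is unique.

By (30), the least-squares residual at $z^*$ is at most $c_2h_k^2$. Thus $\|\tilde z-z^*\|=O(h_k^2)$. Since $x^{k+1}=X(\tilde z)$, both $\|x^{k+1}-x^*\|$ and $h_{k+1}$ are $O(h_k^2)$. The claim follows for small $\rho$ and large $c_1$.

Decrease $\rho$ so that $F'$ is Lipschitz within distance $2\rho$ of $z^*$. Choose $\epsilon$ so that $\|x^0-x^*\|\le\epsilon$ implies $4c_1h_0\le1$ and $\epsilon+(2+3\kappa)h_0\le\rho$. By induction using the claim and (13), every iterate satisfies

$$c_1h_k\le4^{-k-1}\le\theta_k,\qquad\|x^k-x^0\|\le\sum_{j<k}(j+1+2\kappa)4^{-j}h_0\le(2+3\kappa)h_0.$$

So the method is well defined, and (17) and (29) hold. If the sequence is infinite, Theorem 3.1 applies. □

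**Remark 4.1.** Under the hypothesis of Ref. 2, for each $x$ near $x^*$, we have $H(x)=W(x-x^*)+o(\|x-x^*\|)$, with $W$ in a finite family of nonsingular matrices. Hence $x^*$ is isolated, (4) holds, and Safeguard B applies. Note also that (29) implies an error bound at $x^*$. So the error bound is necessary for the full conclusion of Theorem 4.1.

For global convergence, suppose that $F$ is pseudomonotone on $C$. This means that, for $y,z\in C$, $(y-z)^TF(z)\ge0$ implies $(y-z)^TF(y)\ge0$. Every monotone map has this property.

We use the following result of Solodov and Svaiter (Ref. 22). Let $F$ be continuous and pseudomonotone on $C$, and let (2) be solvable. From any $\zeta^0\in C$, their projection method uses only values of $F$ and projections, and generates points $\zeta^j\in C$ that converge to a solution of (2). Moreover, $\|\zeta^j-\zeta\|$ is nonincreasing in $j$ for every solution $\zeta$ of (2). A terminating sequence is regarded as eventually constant. Safeguarding quasi-Newton steps by an iteration with this monotonicity property is also the idea of Themelis and Patrinos (Ref. 23).

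**Safeguard C.** Run the projection method from $\zeta^0=z^k$. Set $x^{k+1}=\zeta^j-F(\zeta^j)$, where $j$ is the first index for which this point satisfies (14) and $\|\Pi_C(x^{k+1})-\zeta^j\|\le h_k$.

**Theorem 4.2.** Suppose that $F$ is pseudomonotone on $C$ and $S\ne\emptyset$. With Safeguard C, the method is well defined for every $x^0\in\Re^n$, and it stops at or converges to some $\bar x\in S$. If the sequence is infinite, (4) holds at $\bar x$, and $F'$ is Lipschitz near $\Pi_C(\bar x)$, then properties (i)–(iii) of Theorem 3.1 hold.

**Proof.** In Safeguard C, the points $\zeta^j-F(\zeta^j)$ converge to a point of $S$ whose projection is $\lim_j\zeta^j$. Since $h_k>0$, the required index exists.

Let $\zeta$ solve (2). After either Step 3 or Step 4,

$$\|z^{k+1}-\zeta\|\le\|z^k-\zeta\|+(k+1)h_k.$$

The last terms are summable by (16). So, if the sequence is infinite, $\|z^k-\zeta\|$ converges. Thus $\{z^k\}$ is bounded, and so is

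$$x^k=z^k-F(z^k)+H(x^k).$$

Let $\bar x$ be an accumulation point of $\{x^k\}$. Then $\bar x\in S$. Taking $\zeta=\bar z:=\Pi_C(\bar x)$ shows that $z^k\to\bar z$, and therefore $x^k\to\bar x$.

Now let (4) hold at $\bar x$, and let $\Lambda$ be a Lipschitz constant of $F$ near $\bar z$. Suppose that Step 4 is used at a large index $k$. Choose $x'\in S$ with $\|x'-x^k\|\le\kappa h_k$, and put $z'=\Pi_C(x')$. Then $\|\zeta^j-z'\|\le\|z^k-z'\|\le\kappa h_k$. Since $x'=z'-F(z')$,

$$\|x^{k+1}-x^k\|\le(1+\Lambda)\|\zeta^j-z'\|+\|x'-x^k\|\le(2+\Lambda)\kappa h_k.$$

Enlarging the constant to cover the earlier indices gives (17), and Theorem 3.1 applies. □

**Corollary 4.1.** Suppose that $F$ is affine and $S\ne\emptyset$. With Safeguard A, the method terminates finitely from every point in some neighborhood of $S$. If $F$ is also pseudomonotone on $C$, then with Safeguard C it terminates finitely from every starting point.

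**Proof.** The graph of $H^{-1}$ is a finite union of polyhedra. By Robinson's theorem (Ref. 24), there is $\kappa$ with $\operatorname{dist}(x,S)\le\kappa\|H(x)\|$ whenever $\|H(x)\|$ is small. So (4) holds at every solution. If the sequence were infinite, Theorem 4.1 or 4.2 would lead to (24). But $D_k=F'$ for all $k$, so $\pi_k=0$, a contradiction. □

## 5. Optimality of the Order

In Theorem 3.1, each iteration of the last cycle evaluates $F$ once, so $t_r$ is also an order per evaluation. We show that it cannot be increased under our smoothness assumption. The argument perturbs $F$ without changing the values already seen, in the tradition of Brent, Winograd, and Wolfe (Ref. 25) and Woźniakowski (Ref. 26).

In this section, a *deterministic method* is any rule which, for each $k\ge0$, computes from $F(\zeta^0),\dots,F(\zeta^{k-1})$ an approximate solution $x^k$ and the next evaluation point $\zeta^k\in\Re^n$. The rule may depend on $C$, on a given starting point, and on a given initial matrix. A method that stops is regarded as repeating its last points.

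Fix $z^\circ\in C$, and put $x^\circ=z^\circ+\sum_{i\in\mathcal I(z^\circ)}A_i^T$. Then $\Pi_C(x^\circ)=z^\circ$. By (7), $\mathcal K(x^\circ)$ is the range of $P:=P(x^\circ)$. Its dimension $d$ is that of the smallest face of $C$ containing $z^\circ$.

**Theorem 5.1.** Let $1\le r\le d$, and let $Z\in\Re^{n\times r}$ have orthonormal columns in the range of $P$. For every deterministic method and every $\epsilon>0$, there are a monotone $C^2$ map $F$ with Lipschitz derivative and a solution $x^*$ of (1) such that:

(i) $\|x^*-x^\circ\|\le\epsilon$, and $\|F'(z)-ZZ^T\|\le\epsilon$ for all $z$;

(ii) the error bound (4) holds at $x^*$ with $\kappa=2$, and $r(x^*)=r$;

(iii) for some $\beta'>0$, $\ \operatorname{dist}(x^k,S)\ge\exp(-\beta't_r^k)$ for all $k$.

**Proof.** We construct $f:\Re^r\to\Re^r$ and take

$$F(z)=Zf(Z^T(z-z^\circ))+z^\circ-x^\circ.\tag{31}$$

Fix a smooth $\chi:\Re^r\to[0,1]$ with $\chi(0)=1$ and $\chi(v)=0$ for $\|v\|\ge1/2$. For a small $\omega\in(0,1/8]$, define

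$$\eta_k=1\quad(k<0),\qquad\eta_k=\omega^{k+1}\eta_{k-1}\eta_{k-1-r}\quad(k\ge0).$$

We define inductively maps $f_k$, zeros $p^k$ of $f_k$, and affine functions $\varphi_k$ with gradients of norm one and $\varphi_k(p^k)\ge\eta_k$. Start with $f_{-1}(v)=v$, $p^{-1}=0$, and $\varphi_{-1}(v)=1+v_1$.

At stage $k\ge0$, give the method the values at $\zeta^0,\dots,\zeta^{k-1}$ of (31) with $f=f_{k-1}$. It returns $x^k$ and $\zeta^k$. Put

$$v^k=Z^T(\zeta^k-z^\circ),\qquad\tilde v^k=Z^T(x^k-x^\circ).$$

Any $r$ points of $\Re^r$ lie in a hyperplane. So we can choose $\varphi_k$, with unit gradient $\nu$, such that

$$\varphi_k(v^j)=0\quad\text{for }\max\{0,k-r+1\}\le j\le k,\qquad\varphi_k(p^{k-1})\ge0.$$

At least one of the points $p^{k-1}+\eta_k\nu$ and $p^{k-1}+3\eta_k\nu$ has distance at least $\eta_k$ from $\tilde v^k$. Call it $p^k$. Then

$$\varphi_k(p^k)\ge\eta_k,\qquad\|p^k-v^k\|\ge\eta_k,\qquad\|p^k-\tilde v^k\|\ge\eta_k.\tag{32}$$

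Since $\eta_i\le\omega\eta_{i-1}$ for $i\ge0$, we also have

$$\|p^k-p^j\|\le4\omega\eta_j\le\eta_j/2,\qquad-1\le j\le k.\tag{33}$$

In particular, $\varphi_{k-1}(p^k)\ge\eta_{k-1}/2$. With $R=\eta_{k-1-r}$, set

$$\chi_k(v)=\frac{\varphi_{k-1}(v)}{\varphi_{k-1}(p^k)}\,\chi\Big(\frac{v-p^k}{R}\Big),\qquad f_k(v)=f_{k-1}(v)-\chi_k(v)f_{k-1}(p^k).$$

Then $f_k(p^k)=0$. Moreover, $\chi_k(v^j)=0$ for $0\le j<k$. For $j\ge k-r$, the first factor vanishes. For $j\le k-r-1$, the second vanishes, because (32) and (33) give $\|v^j-p^k\|\ge\eta_j/2\ge R/2$. So the values already supplied are unchanged.

On the support of $\chi_k$, the first factor is bounded by $2R/\eta_{k-1}$, and its gradient is bounded by $2/\eta_{k-1}$. Since $\eta_{k-1}\le R\le1$, the function $\chi_k$ and its first two derivatives are bounded by $c_\chi/(R\eta_{k-1})$, where $c_\chi$ depends only on $\chi$. If $\|f_{k-1}'-I\|\le1$ everywhere, then $\|f_{k-1}(p^k)\|\le6\eta_k$, and hence

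$$\|f_k-f_{k-1}\|_{C^2}\le6c_\chi\omega^{k+1}.$$

Choose $\omega$ with $7c_\chi\omega\le\min\{1/2,\epsilon\}$ and $4\omega\le\epsilon$. By induction, the last estimate holds for all $k$. So $f_k$ converges to a $C^2$ map $f$ with bounded second derivative and $\|f'-I\|\le\min\{1/2,\epsilon\}$. This map is strongly monotone with modulus $1/2$. Its zero is $p=\lim_kp^k$, and $\|p\|\le4\omega$. The map $F$ in (31) is monotone, and the method applied to it generates exactly the points above.

By (8), near $x^\circ$ we have $\Pi_C(x)=z^\circ+P(x-x^\circ)$, and therefore

$$H(x)=Zf(Z^T(x-x^\circ))+(I-P)(x-x^\circ).$$

This neighborhood does not depend on $f$. So $x^*=x^\circ+Zp$ is a solution if $\omega$ is small, and (i) holds. For $x$ near $x^*$, the point

$$x-Z[Z^T(x-x^\circ)-p]-(I-P)(x-x^\circ)$$

is a solution. Its distance from $x$ is at most $2\|H(x)\|$, because the two terms of $H$ are orthogonal and $\|f(v)\|\ge\|v-p\|/2$. Also, $P(x^*)=Q(x^*)=P$ for small $\omega$, so $r(x^*)=\operatorname{rank}[Zf'(p)Z^T]=r$. This proves (ii).

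Let $x\in S$, $z=\Pi_C(x)$, and $z^*=z^\circ+Zp$. From (2), $(z-z^*)^T[F(z)-F(z^*)]\le0$. Strong monotonicity of $f$ gives $Z^T(z-z^\circ)=p$. Hence $F(z)=z^\circ-x^\circ$ and $Z^T(x-x^\circ)=p$. By (32) and (33),

$$\operatorname{dist}(x^k,S)\ge\|\tilde v^k-p\|\ge\eta_k/2.$$

Finally, the numbers $b_k=\log(1/\eta_k)+(k+r+3)\log(1/\omega)$ satisfy $b_k=b_{k-1}+b_{k-1-r}$ for $k\ge0$. By (5), $b_k\le\beta't_r^k$ for some $\beta'$. Since $\log(2/\eta_k)\le b_k$, this proves (iii). □

## 6. Implementation Aspects

As in Ref. 2, we count values of $F$ and projections onto $C$ separately from the linear algebra.

A restart needs $n$ values of $F$, a basic multiplier, and a few matrix factorizations. The linear hull of $\mathcal K(\mathcal I,J)$ is obtained from one linear program: maximize $\sum_{i\in\mathcal I}s_i$ subject to

$$A_iv+s_i\le0,\quad0\le s_i\le1\quad(i\in\mathcal I),\qquad A_Jv=0,\qquad Bv=0.$$

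The hull is defined by $Bv=0$ and the equations $A_iv=0$ for those $i$ with $s_i=0$ at the optimum.

Safeguard A amounts to one convex problem for each affine piece of $\Pi_C$, and the number of pieces can be large. Under the hypotheses of Theorem 3.1, however, restarts and safeguards are performed only finitely often. The cost of the remaining iterations is as follows.

**Theorem 6.1.** Given the data computed at the restart, an iteration that passes through Step 3 requires one value of $F$, one projection onto $C$, and $O(n^2+mn)$ arithmetic operations.

**Proof.** Let the columns of $N$ be an orthonormal basis of $U$. The coefficient matrix of (12) is $QD_kN$, which has full column rank by (15a). By (10), $QD_{k+1}N-QD_kN$ has rank at most one, and its factors cost $O(n^2)$ operations. Thus the QR-factorization can be updated in $O(n^2)$ operations (Ref. 27).

Solving (12), updating $D_k$ and $\Sigma_k$, and evaluating the norms in (11) and (13) also cost $O(n^2)$. The index set in (11) costs $O(mn)$. The only new value of $F$ is $F(\hat z)$, and the only projection onto $C$ is that of $\hat x$. □
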